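# Indistinguishable Twins of Conditional Minimum Volume Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictors are usually chosen by a criterion computed from each candidate's own record of forecasts and outcomes. We show that no such criterion can be relied on to find the conditional minimum volume predictor (MV-predictor), even between two candidates. Consider intervals, unions of $k$ intervals, ellipsoids, or any smooth class of regions with at least two parameters whose members can be enlarged. Take any record in which the forecast has a continuous density and is a nondegenerate minimum volume set of a positive, smooth conditional density of the outcome. We prove that this record is shared exactly by two predictors of one outcome. The first is the MV-predictor given both forecasts, and the second almost surely has the wrong conditional coverage. For nested one-parameter classes this cannot happen. In an explicit *i.i.d.* model with unimodal step densities, every criterion selects the wrong predictor with probability at least $1/4$, whatever the sample size. As a by-product, neither the shortest interval nor the minimum volume ellipsoid has a strictly consistent Borel loss function on the finite normal mixtures.

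*Keywords:* Conditional coverage, cross-validation, dimension reduction, elicitability, minimum volume predictor, shortest interval.

## 1 Introduction

When a predictive distribution is skewed or has several modes, it is natural to report the smallest region with the required conditional coverage. This idea was brought to time series by Hyndman (1995), and Polonik and Yao (2000) developed its asymptotic theory under the name *MV-predictor*. They pointed to two difficulties. They saw no obvious counterpart of cross-validation for this problem (their §2.4), and they asked how a long vector of regressors should be compressed before the method is applied (their Remark 2.4(a)). Both lead to one question: given several candidate predictors, what should be computed for each of them in order to pick the MV-predictor?

For means and quantiles the answer is an average loss. Askanazi *et al.* (2018) asked for such a loss for shortest intervals. Frongillo and Kash (2021), Fissler *et al.* (2021) and Brehmer and Gneiting (2021) showed that on certain large classes of distributions no loss is uniquely minimized in expectation by the shortest interval; that is, the interval is not *elicitable*. Brehmer and Gneiting left open the case of strictly positive densities, in particular finite normal mixtures.

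Non-elicitability does not settle the question. The mode is not elicitable either (Heinrich 2014), yet it is routinely estimated with losses that change with the sample size. Nor need a criterion be an average. Many criteria for predictive regions combine empirical coverage and volume nonlinearly (*e.g.* Pearce *et al.* 2018, Braun *et al.* 2025), and calibration statistics could be added to them. Current methods aimed at the conditional MV-predictor estimate further features of the conditional law, such as its density or the conditional quantile of a score (Braun, Jordan and Bach 2026, Ohn 2026).

In this paper we answer the question negatively for all criteria that use one predictor's forecasts and the outcomes. The MV-predictor can have a *twin*: a different predictor whose joint distribution with the outcome is exactly the same. Theorem 3.1 shows that, in a smooth class with at least two parameters, *every* regular record belongs to such a pair. This includes the record of a correctly specified normal model whose conditional mean and variance have a continuous joint density. Theorem 3.4 gives a model in which every criterion errs with probability at least $1/4$. Theorem 3.6 shows that, for unrestricted regions, the conditional coverage of a twin can be about as bad as possible. Corollary 3.7 settles the normal mixture problem for Borel losses.

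These results differ from the impossibility of distribution-free conditional coverage (Vovk 2012, Lei and Wasserman 2014). Here there are only two candidates, one of them is correct, and it is easily identified when the two are examined jointly (Remark 3.5(a)). There is an analogy with tests of probability forecasters, where a single expert can manipulate a test (Sandroni 2003) but experts can still be compared (Al-Najjar and Weinstein 2008). A twin, however, is not tailored to a particular test.

The proofs borrow several ideas. Cycles of reports as obstructions to truthful scoring go back to Rochet (1987), and first-order identifying equations to Osband (1985). Solving an underdetermined differential equation by linear algebra is a device of Nash (1956) and Gromov (1986). The counting argument behind the constant $1/4$ is familiar from nontransitive dice (Steinhaus and Trybuła 1959).

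§2 presents a toy model and the definitions. The results are stated in §3, and §4 evaluates the toy model numerically. All proofs are in the Appendix.

## 2 Methodology

We predict $Y\in\mathbf R^{d'}$ from an observable $X$, and write $F(\cdot|x)$ for the conditional distribution. Fix $\alpha\in(0,1)$ and a class $\mathcal C$ of measurable sets. The MV-predictor $\mathrm M_{\mathcal C}(\alpha|x)$ minimizes $\mathrm{Leb}(C)$ over $C\in\mathcal C$ subject to $F(C|x)\ge\alpha$. Sets differing by a null set are identified.

### 2.1 A toy model

Let $I_k=(4/5)^k[-5,25]$ for $k\ge0$. For a function $f$ on the line put $Sf(y)=\frac65f(\frac54y)$ and $Rf(y)=f(-y)$. Table 1 defines step functions $u_1,\dots,u_4$, which vanish outside $[-T,T]$. It also lists

$$f_1=u_1+u_2+u_3+S^{-1}u_3,\quad f_2=u_1,\quad f_3=u_2+Ru_3+S^{-1}u_3,\quad f_4=u_4+RS^{-1}u_3 .$$

Table 1: The step functions of the toy model.

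| | $(-T,-25)$ | $(-25,-20)$ | $(-20,-5)$ | $(-5,-4)$ | $(-4,4)$ | $(4,5)$ | $(5,20)$ | $(20,25)$ | $(25,T)$ |
|---|---|---|---|---|---|---|---|---|---|
| $u_1=f_2$ | 1 | 1 | 1 | 4 | $\kappa_1$ | 16 | 16 | 15 | 1 |
| $u_2$ | 1 | 1 | 1 | 6 | $\kappa_2$ | 6 | 1 | 1 | 1 |
| $u_3$ | 0 | 0 | 6 | 6 | 0 | 0 | 0 | 0 | 0 |
| $u_4$ | 1 | 1 | 1 | 6 | $\kappa_3$ | 6 | 1 | 1 | 1 |
| $f_1$ | 2 | 7 | 13 | 16 | $\kappa_1+\kappa_2$ | 22 | 17 | 16 | 2 |
| $f_3$ | 1 | 6 | 6 | 6 | $\kappa_2$ | 12 | 7 | 1 | 1 |
| $f_4$ | 1 | 1 | 1 | 6 | $\kappa_3$ | 6 | 6 | 6 | 1 |

With $\tau=2(T-25)$, the constants are determined by

$$\frac{8\kappa_1+256}{99+\tau}=\frac{8\kappa_2+117}{131+\tau}=\frac{8\kappa_3+132}{20+\tau}=\frac{\alpha}{1-\alpha}. \tag{2.1}$$

We take $T\ge25$ large enough that $\kappa_1\ge16$, $\kappa_2\ge12$ and $\kappa_3\ge6$.

Draw a list of four intervals together with $Y$, with joint density proportional to the following functions of $y$ (here $k\ge0$):

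$$\begin{array}{ll}
(I_k,I_{k+1},I_k,I_{k+1}):\ \tfrac12S^ku_1, & (I_0,I_1,-I_0,-I_0):\ S^{-1}u_3,\\[2pt]
(I_k,I_{k+1},-I_k,-I_{k+1}):\ \tfrac12S^ku_2, & (I_0,I_0,-I_0,-I_0):\ \tfrac12u_4.\\[2pt]
(I_k,I_{k+1},I_{k+2},-I_{k+1}):\ S^ku_3, &
\end{array} \tag{2.2}$$

The total mass is finite because $S$ multiplies integrals by $24/25$. Apply a uniformly chosen cyclic shift to the list. Then, with probability $1/2$, change the sign of $Y$ and of all four intervals. Call the result $(C^0,C^1,C^2,C^3,Y)$, and let $X=(C^0,C^1)$.

By construction, $(C^0,Y)$ and $(C^1,Y)$ have the same distribution. We shall see that $C^0$ is nevertheless the shortest interval given $X$, while $C^1$ has the wrong conditional coverage more than 99% of the time.

### 2.2 Records, twins and criteria

**Definition 2.1** *The* record *of a predictor $C=C(X)\in\mathcal C$ is the joint distribution of $(C,Y)$. A* twin *is a predictor with the same record as $\mathrm M_{\mathcal C}(\alpha|X)$.*

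**Definition 2.2** *A* criterion *is a measurable real function $\Lambda_n$ of $(C(X_t),Y_t)_{1\le t\le n}$. Between two predictors it selects the one with the smaller value, ties being decided by a fair coin.*

This covers the validation error under any loss, which may depend on $n$ or be tuned on the same pairs. It also covers penalized volume, calibration statistics, and any combination of these.

## 3 Theoretical properties

Suppose that $\mathcal C$ contains a family of distinct sets $C_a$, $a\in U$, where $U\subset\mathbf R^p$ is open. Put $v(a)=\mathrm{Leb}(C_a)$. We use the following conditions.

(A1) $C_a=\{y:q(a,y)\ge0\}$ for a $C^\infty$ function $q$ with $\nabla_yq\ne0$ wherever $q=0$. The sets $C_a$ are nonempty, and bounded locally uniformly in $a$.

(A2) For each $a$, the vectors $\nabla_aq(a,y)$, $y\in\partial C_a$, span $\mathbf R^p$, and some vector has a positive inner product with all of them.

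Condition (A2) says that no parameter is redundant and that some change of parameter enlarges the set. Both conditions hold for balls and ellipsoids. They also hold for unions of $k$ intervals, with $q=-\prod_{i=1}^{2k}(y-a_i)$ and $a_1<\dots<a_{2k}$.

Fix any integer $m\ge1$. Let $\mathbb B$ be the completion of $C_c^\infty(\mathbf R^{d'})$ in the norm

$$\|f\|=\int|f|+\max_{|\beta|\le m}\sup|\partial^\beta f|.$$

For $f\in\mathbb B$ put $G_f(a)=\int_{C_a}f-\alpha\int f$. We call $f$ *regular at $a$* if:

(i) $G_f(a)=0$, $\nabla G_f(a)=\lambda\nabla v(a)$ for some $\lambda>0$, and the Hessian of $G_f-\lambda v$ at $a$ is negative definite on $\nabla v(a)^\perp$;

(ii) for each neighborhood $N$ of $a$ there is a $\delta>0$ such that $\int_Cf\le\alpha\int f-\delta$ for all $C\in\mathcal C\setminus\{C_b:b\in N\}$ with $\mathrm{Leb}(C)\le v(a)+\delta$.

For a density, this says that $C_a$ is a nondegenerate and well separated minimum volume set. Our last condition describes a record $\pi(a)g_a(y)\,da\,dy$.

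(A3) $\pi$ is a positive continuous probability density on an open set $U_0\subset U$. Each $g_a$ is a strictly positive density that is regular at $a$, and $a\mapsto g_a$ is continuous from $U_0$ into $\mathbb B$.

**Theorem 3.1 (Every regular record has a twin)**
*Let* (A1) – (A3) *hold with $p\ge2$, and let $\eta$ be a positive continuous function on $U_0$. There exist $X=(A,A')$ and $Y$ with the following properties.*

(a) *Both $(A,Y)$ and $(A',Y)$ have density $\pi(a)g_a(y)$.*

(b) *Almost surely, $C_A$ is the unique MV-predictor $\mathrm M_{\mathcal C}(\alpha|X)$, and the conditional density of $Y$ satisfies $\|g(\cdot|X)-g_A\|\le\eta(A)$.*

(c) *Almost surely, $F(C_{A'}|X)\ne\alpha$ and $\mathrm{Leb}(C_{A'})\ne\mathrm{Leb}(C_A)$.*

The restriction on $p$ cannot be removed.

**Proposition 3.2 (One-parameter classes)**
*Let* (A1) *and* (A2) *hold with $U$ an interval and $\mathcal C=\{C_a:a\in U\}$. Then every twin equals the MV-predictor almost surely.*

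**Remark 3.3** (a) Condition (A3) covers normal records. Let $a$ consist of a mean and a covariance matrix, let $g_a$ be the normal density, and let $C_a=\{g_a\ge\lambda\}$ be its ellipsoid of mass $\alpha$. Then (i) follows from (5.1) below, and (ii) from the identity

$$\int_Cg_a-\alpha=\lambda\{\mathrm{Leb}(C)-v(a)\}-\int_{C\triangle C_a}|g_a-\lambda| .$$

The same argument applies to unions of $k$ intervals, when the density takes the value $\lambda$ only at the $2k$ endpoints and has nonzero slope there.

(b) Regard $A$ and $A'$ as two compressions of $X$. The MV-predictors based on them are $C_A$ and $C_{A'}$. The first compression preserves the MV-predictor, and the second changes it almost surely. Hence the joint distribution of the compressed variable and $Y$ cannot, in general, tell us which compression to use. This contrasts with elicitable functionals, for which information that changes the optimal forecast also improves the expected loss (Holzmann and Eulert 2014).

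(c) For independent copies of $(X,Y)$, every criterion has the same distribution for both predictors, for every $n$. By the central limit theorem, the average of a fixed loss with finite variance selects the twin with probability tending to $1/2$.

(d) The theorem applies to a given time series. Let $(A_t,Y_t)$ be strictly stationary with a record satisfying (A3), and let $Y_t$ have density $g_{A_t}$ given $A_t$ and the past. Using independent randomizations, draw $A_t'$ from the law of $A'$ given $(A,Y)=(A_t,Y_t)$. Given $A_t$ and the enlarged past, $(A_t',Y_t)$ then has the law of $(A',Y)$ given $A=A_t$. So $A'_t$ acts as an additional regressor, and $C_{A_t}$ remains the MV-predictor. The law of the original series is unchanged, and $C_{A_t'}$ is a twin at each time.

Theorem 3.1 gives no lower bound on the size of the twin's error. Also, two statistics with the same distribution can still be ordered with high probability. The next theorem addresses both points for the toy model, whose errors are computed in §4. We do not claim its bound for every record satisfying (A3).

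**Theorem 3.4 (No criterion is consistent)**
*In the model of §2.1, the conditional densities of $Y$ given $X$ are unimodal. The interval $C^0$ is the unique MV-predictor, both among intervals and among all measurable sets, and $P\{F(C^1|X)\neq\alpha\}>0.99$. For i.i.d. observations, every $n$ and every criterion $\Lambda_n$,*

$$P(\Lambda_n\text{ selects }C^1)\ \ge\ 1/4 .$$

**Remark 3.5** (a) The difficulty comes from assessing the candidates separately. For the MV-predictor $C$ and the twin $C'$ in either theorem,

$$E\big[(I_{\{Y\in C\}}-\alpha)I_{\{\mathrm{Leb}(C)<\mathrm{Leb}(C')\}}\big]=0>E\big[(I_{\{Y\in C'\}}-\alpha)I_{\{\mathrm{Leb}(C')<\mathrm{Leb}(C)\}}\big]. \tag{3.1}$$

Indeed, $C'$ undercovers whenever it is the smaller set. This has positive probability, since the two volumes have the same law without being equal. By Hoeffding's inequality, the two sample means identify $C$ from *i.i.d.* data with exponentially small error probability.

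(b) Allowing $\Lambda_n$ to use the $X_t$ as well does not help in the worst case. Let $X$ be uniform on $[0,1]$, cut this interval into $N$ equal cells, and assign to the cells independent copies of $(C^0,C^1)$ with their conditional laws of $Y$. Given $X_t$'s in distinct cells, the data are a sample from the toy model. So the error probability, averaged over assignments, is at least $(1-n^2/N)/4$. For large $N$, some assignment therefore has error probability arbitrarily near $1/4$ or larger, with $C^1$ wrong on more than 99% of the cells. This model depends on $\Lambda_n$.

Without restrictions on the regions, a twin can nearly imitate the useless predictor that reports the whole space with probability $\alpha$ and the empty set otherwise.

**Theorem 3.6 (Extreme twins)**
*Let $\mathcal C$ consist of all Borel subsets of $[0,1]$. For every $\eta>0$ there is a model with conditional densities and a unique MV-predictor, and a twin $C'$, such that $P\{\eta<F(C'|X)<1\}<\eta$.*

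A Borel function $s(C,y)$ is a *strictly consistent loss* on a class of distributions if, under each of them, $Es(C,Y)$ is finite for all $C\in\mathcal C$ and is minimized exactly at the minimum volume sets.

**Corollary 3.7 (Normal mixtures)**
*Let $\mathcal C$ be the class of compact intervals, or of ellipsoids in $\mathbf R^{d'}$. For no $\alpha\in(0,1)$ is there a strictly consistent loss on the finite mixtures of normal distributions.*

## 4 Numerical properties

We evaluate the toy model at $\alpha=0.9$, where $T=25$ is admissible. The entries of Table 2 are computed directly from Table 1. Each row includes all $k$ and the mirror images.

Table 2: The MV-predictor $C^0$ and its twin $C^1$.

| $(C^0,C^1)$ | Probability | Coverage of $C^0$ | Coverage of $C^1$ | Length of $C^1$ relative to $C^0$ |
|---|---|---|---|---|
| $(I_k,I_{k+1})$ | 0.498 | 0.9 | 0.858 | 0.80 |
| $(I_{k+1},I_k)$ | 0.214 | 0.9 | 0.980 | 1.25 |
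| $(I_{k+1},-I_k)$ | 0.284 | 0.9 | 0.916 | 1.25 |
| $(I_0,-I_0)$ | 0.002 | 0.9 | 0.400 | 1 |
| $(I_0,I_0)$ | 0.002 | 0.9 | 0.900 | 1 |

The nominal miss probability is 10%. For the twin it is 14% in half of the cases and 2% in about a fifth of them. None of this is visible in its record. The right-hand side of (3.1) equals $-0.021$.

## 5 Appendix: Proofs

**Proof of Theorem 3.4:** Collect the occurrences of each cyclically consecutive pair in (2.2) and in the mirrored lists. Up to one common constant, the joint density of $(C^0,C^1)$ and $Y$ is

$$S^kf_1\text{ at }(I_k,I_{k+1}),\quad S^kf_2\text{ at }(I_{k+1},I_k),\quad S^kf_3\text{ at }(I_{k+1},-I_k),\quad f_4\text{ at }(I_0,\pm I_0).$$

The only other pairs are the mirror images of these.

By Table 1, each $f_j$ is unimodal. The values of $f_1$ and $f_4$ on $I_0$ strictly exceed their values outside it. The same holds for $f_2$ and $f_3$ on $I_1=[-4,20]$. The three ratios in (2.1) are the ratios of inside to outside mass for $f_2$, $f_3$ and $f_4$. For $f_1$ the two masses are $8(\kappa_1+\kappa_2)+373$ and $230+2\tau$, which are the sums of those for $f_2$ and $f_3$. Thus $C^0$ is always a level set of conditional mass $\alpha$, and is the unique MV-predictor.

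Replacing $C^0$ by a different $C^1$ changes the integrals of $f_1,f_2,f_3,f_4$ by $-96$, $79$, $21$ and $-100$ respectively. Moreover,

$$P(C^0=C^1)=\frac{20+\tau}{11540+102\tau}<0.01.$$

Now take $n$ independent copies of $(C^0,\dots,C^3,Y)$, and let $\Lambda^j$ be the criterion evaluated for $C^j$. Read indices modulo 4. By cyclic invariance, the variables

$$I_{\{\Lambda^{j+1}<\Lambda^j\}}+\tfrac12I_{\{\Lambda^{j+1}=\Lambda^j\}},\qquad j=0,1,2,3,$$

all have expectation $P(\Lambda_n\text{ selects }C^1)$. Their sum is at least 1, since a cyclic sequence is either constant or has a strict descent. *q.e.d.*

For Theorem 3.1 we need three lemmas, in which (A1) and (A2) are assumed. Fix $a_0\in U$. On $\partial C_{a_0}$ let $\nu(y)=\nabla_aq(a_0,y)$, and let $\sigma$ be surface measure divided by $|\nabla_yq|$. At $a_0$ we have

$$\nabla v=\int\nu\,d\sigma,\qquad \nabla G_\psi=\int\psi\,\nu\,d\sigma,\qquad \nabla^2G_\psi=-\int\beta\,\nu\nu^Td\sigma\quad\text{if }\psi=\beta\,q(a_0,\cdot). \tag{5.1}$$

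The first two formulas are the usual derivative of an integral over a moving domain. The third follows from the second, applied at $a$, because $q(a_0,y)=-(a-a_0)^T\nabla_aq+O(|a-a_0|^2)$ on $\partial C_a$. On compact subsets of $U$, the map $f\mapsto G_f$ is continuous from $\mathbb B$ into $C^2$, and $G_f$ is $C^\infty$ when $f$ is.

The vectors having positive inner product with every $\nu(y)$ form a nonempty open set, which contains a basis. After a linear change of parameter we may therefore assume that

$$\nu_i(y)>0\quad\text{for all }i\text{ and all }y\in\partial C_{a_0}. \tag{5.2}$$

The same coordinates serve at all nearby points. Let $w=\nabla v/|\nabla v|$, and let $J$ be the orthogonal projection onto $w^\perp$. Define

$$V_af=G_f(a)\,w(a)+J(a)\nabla G_f(a)\in\mathbf R^p .$$

Thus $V_af=0$ means that $G_f(a)=0$ and $\nabla G_f(a)$ is parallel to $\nabla v(a)$. This property does not depend on the coordinates.

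**Lemma 5.1** *A density that is regular at $a$ has $C_a$ as its unique minimum volume set. If $f_0$ is regular at $a_0$, there is a neighborhood $N$ of $a_0$ such that, for all $f$ near $f_0$, the equation $V_af=0$ has exactly one root in $N$. The function $f$ is regular at this root, which tends to $a_0$ as $f\to f_0$.*

**Proof:** Use local coordinates $(v,z)$, the first being the volume. Condition (i) then reads

$$G=0,\quad\nabla_zG=0,\quad\partial_vG>0,\quad\nabla_z^2G<0 .$$

The two inequalities persist on a compact box $N$ for all $f$ near $f_0$. The implicit function theorem gives a root converging to $a_0$. For any root $(v_1,z_1)\in N$ and any $(v,z)\in N$ with $v\le v_1$,

$$G_f(v,z)\le G_f(v_1,z)\le0,$$

and $G_f(v,z)=0$ only at $(v_1,z_1)$. So the root is unique, and compactness gives (ii) for sets with parameter in $N$. For all other sets, (ii) is inherited from $f_0$. The same display, together with (ii), proves the first assertion. *q.e.d.*

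Let $W$ be a finite-dimensional space of $C^\infty$ functions in $\mathbb B$. For $\psi\in W$ and for antisymmetric $p\times p$ arrays $\Psi$ with entries in $W$, define the following linear maps, all evaluated at a point $a$:

$$\begin{aligned}
L_{0i}\psi&=\big(V_a\psi,\ (\partial_iV_a)\psi\big),\qquad i=1,\dots,p,\\
L_1\Psi&=\Big((G_{\Psi_{ij}})_{i<j},\ \big(\textstyle\sum_j\partial_jG_{\Psi_{ij}}\big)_i\Big),\\
L_2\Psi&=\Big((G_{\Psi_{ij}},\nabla G_{\Psi_{ij}})_{i<j},\ \big(J\textstyle\sum_j\nabla\partial_jG_{\Psi_{ij}}\big)_i\Big).
\end{aligned}$$

The last $p$ entries of $L_2$ are regarded as elements of $w^\perp$. We call $W$ *ample* at $a$ if all these maps are onto. It is then ample at nearby points, and the maps have right inverses depending smoothly on $a$.

**Lemma 5.2** *If $p\ge2$ and* (5.2) *holds, some $W\subset C_c^\infty$ is ample at $a_0$.*

**Proof:** The ranges are finite-dimensional, so it suffices to prove surjectivity on $C_c^\infty$. Adding a function supported in the interior of $C_{a_0}$ changes $G_\psi(a_0)$ at will and leaves its derivatives unchanged. Since the $\nu(y)$ span $\mathbf R^p$, the map $\psi\mapsto(G_\psi,\nabla G_\psi)$ is onto $\mathbf R^{p+1}$.

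*The maps $L_{0i}$.* By the preceding sentence $V$ is onto, so it remains to consider $\partial_iV$ on the kernel of $V$. There $w^T(\partial_iV)\psi=\partial_iG_\psi$. This equals $w_i>0$ if $G_\psi=0$ and $\nabla G_\psi=w$. Next take $\psi=\beta q(a_0,\cdot)$, corrected so that $G_\psi=0$. Then

$$(\partial_iV)\psi=-J\int\beta\nu_i\nu\,d\sigma,$$

which ranges over all of $w^\perp$ by (5.2) and (A2).

*The map $L_1$.* Suppose a vector $c$ annihilates the range of the second block. Taking $\Psi_{ij}=-\Psi_{ji}=\beta$ and all other entries zero gives $\int\beta(c_i\nu_j-c_j\nu_i)d\sigma=0$ for all $\beta$. If $c\ne0$, every $\nu(y)$ is therefore parallel to $c$. This contradicts (A2), as $p\ge2$.

*The map $L_2$.* The first block is onto. Suppose that $h_1,\dots,h_p\in w^\perp$ annihilate the image of its kernel under the second block. Let $H$ be the matrix with rows $h_i^T$. Take $\Psi_{ij}=-\Psi_{ji}=\beta q(a_0,\cdot)$, corrected as before. By (5.1),

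$$(H\nu)_i\,\nu_j=(H\nu)_j\,\nu_i\quad\text{on }\partial C_{a_0}.$$

Thus every $\nu(y)$ is an eigenvector of $H$. Let $B_\theta$ be the part of the boundary where the eigenvalue is $\theta$. Since $Hw=0$ and $w$ is proportional to $\int\nu\,d\sigma$,

$$\sum_\theta\theta\int_{B_\theta}\nu\,d\sigma=0 .$$

The terms lie in different eigenspaces, so each is zero. By (5.2), $\sigma(B_\theta)=0$ for $\theta\ne0$. Hence $H\nu\equiv0$, and so $H=0$. *q.e.d.*

The next lemma is the main step. It constructs a twin on a small cube.

**Lemma 5.3** *Let $W$ be ample at $a_0$. Let $h\in\mathbb B$ be $C^\infty$ with $V_{a_0}h=0$, and let $\zeta>0$. For every sufficiently small open cube $Q$ centered at $a_0$ there exist*

- *a finite measure $\Pi\neq0$ on the pairs $(a,a')\in Q^2$ that differ in exactly one coordinate,*
- *functions $f_{aa'}\in h+W$, measurable in $(a,a')$, and*
- *functions $\bar f_a\in\mathbf Rh+W$, continuous in $a$,*

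*such that*

$$V_af_{aa'}=V_a\bar f_a=0,\qquad\|f_{aa'}-h\|<\zeta,\qquad\|\bar f_a-h\|<\zeta,$$

*and the $(a,y)$-marginal and the $(a',y)$-marginal of $f_{aa'}(y)\,\Pi(da,da')\,dy$ both equal $\bar f_a(y)\,da\,dy$.*

**Proof:** Using a right inverse of $V_a$, choose $h_a\in h+W$, smooth in $a$, with $V_ah_a=0$ and $h_{a_0}=h$. Take $Q$, of half-width $\delta$, so small that $W$ is ample and $\|h_a-h\|<\zeta/2$ on its closure. Put

$$b(a)=\prod_i\{1-(a_i-a_{0i})^2/\delta^2\}.$$

Constants in $O(\cdot)$ may depend on $Q$, but not on the point or on the number $\epsilon$ introduced below. All functions of $y$ lie in the finite-dimensional space $\mathbf Rh+W$.

*Step 1: a divergence-free field.* Let $B_i=b^6(\partial_iV_a)h_a$. We construct smooth maps $\Phi_i:Q\to W$ such that

$$\sum_i\partial_i\Phi_i=0,\qquad V_a\Phi_i=B_i,\qquad\Phi_i=O(b^4),\qquad\nabla\Phi_i=O(b^3). \tag{5.3}$$

The first equation holds whenever $\Phi_i=\sum_j\partial_j\Psi_{ij}$ with $\Psi$ antisymmetric.

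Use the right inverse of $L_1$ to find $\Psi^1(a)$ with

$$G_{\Psi^1_{ij}}=0,\qquad\sum_j\partial_jG_{\Psi^1_{ij}}=-w^TB_i\quad\text{at }a.$$

Here, as in the definition of $L_1$, the derivative acts only on the argument of $G$. Differentiating the identity $G_{\Psi^1_{ij}(a)}(a)=0$ gives $G_{\partial_j\Psi^1_{ij}}=-\partial_jG_{\Psi^1_{ij}}$. Therefore $\Phi^1_i=\sum_j\partial_j\Psi^1_{ij}$ satisfies $G_{\Phi^1_i}=w^TB_i$. In other words, $B_i'=B_i-V_a\Phi_i^1$ lies in $w^\perp$.

Use the right inverse of $L_2$ to find $\Psi^2(a)$ with

$$G_{\Psi^2_{ij}}=0,\qquad\nabla G_{\Psi^2_{ij}}=0,\qquad J\sum_j\nabla\partial_jG_{\Psi^2_{ij}}=-B_i'.$$

Differentiating the first two identities shows that $\Phi^2_i=\sum_j\partial_j\Psi^2_{ij}$ has $G_{\Phi_i^2}=0$ and $J\nabla G_{\Phi^2_i}=B_i'$. So $\Phi=\Phi^1+\Phi^2$ satisfies both equations in (5.3). It is obtained from $B$ by a second-order linear differential operator with coefficients smooth on $\bar Q$. This gives the two bounds.

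*Step 2: from the field to finite steps.* Fix $i$ and a segment of $Q$ parallel to the $i$-th axis. Parametrize it as $a(x)$, with $a(0)$ its midpoint and $da_i/dx=\epsilon b^3$. Since $b$ is Lipschitz and vanishes at the ends, $x$ ranges over all of $\mathbf R$. Over an $x$-interval of bounded length, $b$ changes by a factor $1+O(\epsilon)$.

Put $\Gamma(x)=\Phi_i(a(x))$, so that $\Gamma'=O(\epsilon b^6)$. Let $\rho$ be Lebesgue measure on $(1,2]$ plus a unit mass at 1. Define

$$\begin{aligned}
\phi(x,u)&=\Gamma'(x)+\tfrac14\Gamma(x)+\tfrac14\Gamma(x+u-3),\qquad1<u\le2,\\
\phi(x,1)&=\Gamma(x-1)-\tfrac14\{\Gamma(x)+\Gamma(x-1)+\Gamma(x-2)\}.
\end{aligned}$$

Then

$$\int\{\phi(x,u)-\phi(x-u,u)\}\,\rho(du)=\Gamma'(x). \tag{5.4}$$

Indeed, with $D=\frac14\{\Gamma(x)-\Gamma(x-3)\}-\Gamma(x-1)+\Gamma(x-2)$, the interval $(1,2]$ contributes $\Gamma'(x)+D$ and the atom contributes $-D$. We also have

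$$\phi(x,u)=\gamma_u\Gamma(x)+O(\epsilon b^6), \tag{5.5}$$

where $\gamma_1=1/4$ and $\gamma_u=1/2$ for $u>1$.

*Step 3: two functions for each step.* Fix $x$ and $u$. Write $a=a(x)$, $a'=a(x+u)$ and $\phi=\phi(x,u)$. Let

$$\ell=|a'-a|=u\epsilon b^3\{1+O(\epsilon)\},\qquad\omega=\gamma_ub(a)^6/\ell .$$

By (5.3) and (5.5), $\phi/\omega=O(\epsilon)$ and

$$\ell^{-1}V_{a'}(\phi/\omega)=(\partial_iV_a)h_a+O(\epsilon).$$

Since $V_ah_a=0$, the same expansion holds for $\ell^{-1}V_{a'}h_a$. Consider the following equations for $\psi\in W$:

$$V_a\psi=0,\qquad\ell^{-1}(V_{a'}-V_a)\psi=\ell^{-1}V_{a'}(\phi/\omega-h_a).$$

The right-hand side is $O(\epsilon)$, and the operator on the left is $L_{0i}+O(\epsilon)$. For small $\epsilon$, the solution of least Euclidean norm is therefore $O(\epsilon)$ and depends continuously on the data. Put

$$f_{aa'}=h_a+\psi,\qquad f_{a'a}=h_a+\psi-\phi/\omega .$$

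Both functions equal $h_a+O(\epsilon)$, and

$$V_af_{aa'}=0,\qquad V_{a'}f_{a'a}=0,\qquad\omega(f_{aa'}-f_{a'a})=\phi. \tag{5.6}$$

*Step 4: the marginals.* Give each of $(a,a')$ and $(a',a)$ the weight $\omega\,dx\,\rho(du)$. Integrate over the other $p-1$ coordinates with Lebesgue measure, and sum over $i$. This defines $\Pi$.

By (5.4) and (5.6), direction $i$ contributes $\Gamma'(x)\,dx=\partial_i\Phi_i\,da_i$ to the difference of the two marginals. By (5.3) these contributions sum to zero, so the marginals are equal. Their density with respect to $da$ is

$$2p\,\epsilon^{-2}\int\frac{\gamma_u}{u}\,\rho(du)\;\{h_a+O(\epsilon)\}.$$

The same computation shows that $\Pi$ is finite. The density is continuous in $a$. It is annihilated by $V_a$, being an integral of functions $f_{aa'}$. Divide $\Pi$ by the constant in front of the braces and take $\epsilon$ small. *q.e.d.*

**Proof of Theorem 3.1:** Call a family $r_a$, indexed by an open subset of $U_0$, *admissible* if it is continuous into $\mathbb B$ and each $r_a$ is strictly positive and regular at $a$. We first provide a twin for about half of an admissible family. Let $\eta_1$ be a positive continuous function.

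Fix $a_0$ in the domain, and take $W$ from Lemma 5.2, with supports in a compact set $K$. Cut off $r_{a_0}$, mollify it, and add a small element of $W$. This gives an $h\in C_c^\infty$, as close to $r_{a_0}$ as we wish, with

$$V_{a_0}h=0,\qquad0\le h<\tfrac32r_{a_0},\qquad h>0\text{ on }K.$$

Apply Lemma 5.3 and put $r_a'=2r_a-\bar f_a$. If $h$ is close enough to $r_{a_0}$ and $\zeta$ is small enough, the following hold for all sufficiently small cubes $Q$.

1. Each $f_{aa'}$ is nonnegative, since it differs from $h$ only on $K$. By Lemma 5.1 it is regular at $a$.
2. For $f=f_{aa'}$, all $\partial_iG_f$ and $\partial_iv$ are positive on $Q$, by (i), (5.1) and (5.2). Hence $G_f(a')$ and $v(a')-v(a)$ are nonzero and have the same sign.
3. Each $r_a'$ is strictly positive, since $\bar f_a<2r_a$ on the compact support of $h$ and $\bar f_a=0$ elsewhere. It is close to $r_{a_0}$ and $V_ar_a'=0$, so it is regular at $a$.
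4. Both $f_{aa'}$ and $r_a'$ are within $\eta_1(a)$ of $r_a$.

Up to a null set, the domain splits into countably many open pieces, on each of which one coordinate system satisfies (5.2). On each piece, Vitali's covering theorem gives countably many disjoint cubes as above that cover almost all of it. Adding the measures from these cubes gives a positive measure on triples $(a,a',y)$ whose two marginals both equal $2r-r'$. The family $r'$ is admissible on an open subset of full measure.

We now iterate, starting from $r_a^{(0)}=\pi(a)g_a$. Choose a positive continuous $\eta_0$ such that $\|f-r_a^{(0)}\|\le\eta_0(a)$ implies $\|f/\!\int\! f-g_a\|\le\eta(a)$. At stage $k\ge1$ apply the construction to $r^{(k-1)}$ with $\eta_1=2^{-k}\eta_0$. This yields a measure $P_k$ and a family $r^{(k)}$. All the functions produced stay within $\eta_0(a)$ of $r^{(0)}_a$. Hence, for almost every $a$,

$$\sum_{k=1}^M2^{-k}\big(2r_a^{(k-1)}-r_a^{(k)}\big)=r_a^{(0)}-2^{-M}r_a^{(M)}\ \longrightarrow\ r_a^{(0)} .$$

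So $\sum_k2^{-k}P_k$ is a probability measure satisfying (a).

Under this measure, the density of $Y$ given $(A,A')=(a,a')$ is a countable mixture of normalized functions $f_{aa'}$. Each component is within $\eta(a)$ of $g_a$ and gives mass $\alpha$ to $C_a$. It gives less than $\alpha$ to every other member of $\mathcal C$ of no larger volume. Its coverage error at $C_{a'}$ has the sign of $v(a')-v(a)\neq0$. Mixing preserves these properties, which proves (b) and (c). *q.e.d.*

**Proof of Proposition 3.2:** By (A2) and continuity, $\partial q/\partial a$ has one sign on all the boundaries, say positive. Then $C_a$ increases with $a$, and so, strictly, does $v(a)$. Let $C_A$ be the MV-predictor and $C_{A'}$ a twin. Use the bounded quantile loss

$$s(a,y)=\int_{U\cap(-\infty,a)}(I_{\{y\in C_z\}}-\alpha)e^{-z^2}dz .$$

Equality of the records gives

$$0=E\{s(A',Y)-s(A,Y)\}=E\int_A^{A'}\{F(C_z|X)-\alpha\}e^{-z^2}dz .$$

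The oriented integral is nonnegative, and it is positive when $A'<A$. So $A'\ge A$ almost surely. As $A$ and $A'$ have the same law, they are equal almost surely. *q.e.d.*

**Proof of Theorem 3.6:** Split the binary expansion of $y\in[0,1]$ into consecutive blocks $y_0,y_1,\dots$, where $y_j$ has $(j+1)L$ digits. For $\theta\in[0,1]$ let

$$E_k(\theta)=\{y:y_j=\theta_j\text{ for some }j\ge k\},\qquad D_k=E_k\setminus E_{k+1}.$$

Their volumes $v_k$ and $d_k=2^{-(k+1)L}(1-v_{k+1})$ do not depend on $\theta$. Put $\beta_k=(\alpha-v_k)/(1-v_k)$. Choose $L$ so large that $v_0<\eta^2$, $\alpha/2\le\beta_k\le\alpha$ and $d_{k+1}<\alpha d_k/2$ for all $k$. Define

$$p_k=\frac{1-\alpha}{d_k}I_{D_k}+(1-\beta_{k+1})I_{E_{k+1}}+\beta_{k+1}p_{k+1},\qquad r_k=\beta_kp_k+1-\beta_k .$$

Iterating the first equation gives a series converging in $L_1$. Its sum $p_k$ is a probability density on $E_k$ that depends only on $\theta_k,\theta_{k+1},\dots$. We use three facts.

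First, on $D_j$ with $j>k$ we have $p_k\ge(\alpha/2)^{j-k}(1-\alpha)/d_j>(1-\alpha)/d_k$. So $E_{k+1}$, which has mass $\alpha$, is the unique minimum volume set of $p_k$. Likewise $E_0$ is that of $r_0$.

Second, averaging $p_k$ over $\theta_k$ gives $r_{k+1}$.

Third, averaging $r_0$ over $\theta$ gives the uniform density, because $r_0$ depends only on the digitwise sum of $y$ and $\theta$ modulo 2.

Let $\pi_k$ be probabilities with $\pi_{k+1}=\beta_k\pi_k$, so that $\sum_k\pi_k(1-\beta_k)=\pi_0$. Draw $K$ from $(\pi_k)$, draw independent uniform $\theta$ and $\theta'$, and put $C'=E_K(\theta)$. With probability $\beta_K$, let $C=E_{K+1}(\theta)$ and draw $Y$ from $p_K$ with parameter $\theta$. Otherwise let $C=E_0(\theta')$ and draw $Y$ from $r_0$ with parameter $\theta'$. Let $X$ consist of $K,\theta,\theta'$ and the choice made.

By the first fact, $C$ is the MV-predictor. By the other two, both records are as follows: with probability $\pi_k$ the forecast is $E_k$ with uniform parameter, and the outcome has the corresponding density $r_k$. In the first case $F(C'|X)=1$. In the second case it has mean at most $v_0<\eta^2$, and Markov's inequality completes the proof. *q.e.d.*

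**Proof of Corollary 3.7:** The standard normal density $\varphi_0$ is regular at some $a_*$. Linear combinations of normal densities are dense in $\mathbb B$, as one sees by convolving with a narrow normal kernel and taking Riemann sums. Surjectivity is an open condition. So by Lemma 5.2 some space $W$ spanned by normal densities $\varphi_0,\dots,\varphi_N$ is ample near $a_*$.

For small $\epsilon>0$, Lemma 5.1 shows that $h=\varphi_0+\epsilon\sum_{j\ge1}\varphi_j$ is regular at a point $a_0$ where $W$ is ample. Every $f$ in a small ball of $W$ around $h$ is a positive multiple of a normal mixture, and is regular at a point near $a_0$. Apply Lemma 5.3 with $\zeta$ less than a quarter of the radius of this ball.

Suppose that $s$ is strictly consistent, and define linear forms on $W$ by $\ell_a(f)=\int s(C_a,y)f(y)\,dy$. On the ball, $\inf_a\ell_a$ is concave and finite, so it is bounded on the concentric ball of half the radius. For $a\in Q$, the form $\ell_a$ dominates this function and equals it at $\bar f_a$. Hence the $\ell_a$, $a\in Q$, are uniformly bounded. Equality of the marginals now gives

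$$\int\{\ell_{a'}(f_{aa'})-\ell_a(f_{aa'})\}\,\Pi(da,da')=0 .$$

But the integrand is strictly positive, since $C_a$ is the unique minimum volume set of $f_{aa'}/\!\int\! f_{aa'}$. This is a contradiction. *q.e.d.*
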